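# On the Generalized Newton Scheme for Split Equations: a Convergence Criterion and a Range in Which It Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized Newton scheme for $F=f+g$ in Banach spaces, in which only $f$ is linearized. We prove quadratic convergence under a criterion involving the initial residual, a Lipschitz constant $M$ for $f'$, and center-Lipschitz constants $K_0$, $L_0$ for $F'$, $g'$. The Lipschitz constant $L$ for $g'$ required by Argyros and Hilout is not needed, and their conditions imply our criterion whenever $L\ge K_0+M$. For spaces with the 3.2 intersection property, such as real $C[0,1]$ and $L^1$, we obtain a closed-form criterion that is necessary and sufficient in an explicit range of the constants. This range includes $5|K_0-L_0|\le M\le K_0+L_0$. On the part of it where $M=K_0+L_0$, the criterion is exact for the class of all Banach spaces.

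**AMS subject classifications:** 65J15, 65H10, 47J25, 49M15, 46B20

**Key words:** Generalized Newton scheme, Banach space, splitting of an operator, semilocal convergence, center-Lipschitz condition, intersection of balls.

## 1. Introduction

Throughout, $\mathscr X$ and $\mathscr Y$ are real Banach spaces, $\mathscr D\subset\mathscr X$ is open and convex, and $f,g:\mathscr D\to\mathscr Y$ are Fréchet differentiable. Open and closed balls are written $U(z,r)$ and $\overline U(z,r)$. We approximate a solution of

$$F(u):=f(u)+g(u)=0 \tag{1.1}$$

by the generalized Newton scheme

$$f(u_m)+f'(u_m)(u_{m+1}-u_m)+g(u_{m+1})=0,\qquad m\ge0. \tag{1.2}$$

We assume that $\Gamma=F'(u_0)^{-1}$ exists and that, for some $\eta,K_0,M>0$, $L_0\ge0$ and all $x,x'\in\mathscr D$,

$$\|\Gamma F(u_0)\|\le\eta, \tag{1.3a}$$
$$\|\Gamma(F'(x)-F'(u_0))\|\le K_0\|x-u_0\|, \tag{1.3b}$$
$$\|\Gamma(f'(x)-f'(x'))\|\le M\|x-x'\|, \tag{1.3c}$$
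$$\|\Gamma(g'(x)-g'(u_0))\|\le L_0\|x-u_0\|. \tag{1.3d}$$

The scheme was studied by Uko and Adeyeye [10], Uko and Argyros [11], and Argyros and Hilout [1]. The last paper is the closest to ours. It follows the iterates one step at a time, and for this it needs a Lipschitz constant $L$ for $g'$. The admissible values of $\eta$ tend to zero as $L$ grows.

We proceed differently. Both $u_1$ and the solution are fixed points of maps controlled by (1.3). We bound the distance between these two points, and then solve every later subproblem in a ball around the solution. With

$$\tau(k)=\frac{2\eta}{1+\sqrt{1-2k\eta}},\qquad \sigma=\sqrt{1-2K_0\eta},\qquad \lambda=M+\sqrt{M^2+MK_0},$$

the resulting criterion is

$$2\max\{K_0,L_0\}\,\eta\le1,\qquad \lambda\,d\le\sigma. \tag{1.4}$$

In any Banach space, $d$ can be computed from a scalar recurrence. If $\mathscr X$ has the 3.2 intersection property and $|K_0-L_0|\le M\le K_0+L_0$, one can take

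$$d=\tau(K_0)+\tau(L_0)-2\,\tau\Big(\frac{K_0+L_0-M}{2}\Big). \tag{1.5}$$

Theorem 3.1 shows that (1.4) gives quadratic convergence, even in the case of equality. Theorem 4.1 shows that (1.4)–(1.5) is also necessary in an explicit range of $(K_0,L_0,M)$. In that range, knowing a Lipschitz constant $L\ge K_0+M$ cannot improve the criterion. Theorem 3.2 is a complement which contains the theorem of [1] for every $L$.

## 2. Preliminaries

The result to be improved is the following.

**Theorem 2.1** (Argyros and Hilout [1, Lemma 3.2 and Theorem 3.2]). *Let* (1.3) *hold with $K_0\le M+L_0$, and let*

$$\|\Gamma(g'(x)-g'(x'))\|\le L\|x-x'\|,\qquad x,x'\in\mathscr D, \tag{2.1}$$

*where $L\ge L_0$. Put $w_0=0$ and $w_1=\tau(L_0)$, and let $\theta_1$ be the largest zero in $[0,2]$ of $L\theta^3+2(2K_0-L)\theta^2+4M\theta-8M$. Assume*

$$\big(L+4L_0+\sqrt{L^2+8L_0L}\big)\eta\le4,\qquad 4Mw_1\le(2-Lw_1)\theta_1^2, \tag{2.2}$$

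*the first inequality being strict if $L_0=0$. Then*

$$w_{m+1}=w_m+\frac{M(w_m-w_{m-1})^2}{1-K_0w_m+\sqrt{(1-K_0w_m)^2-LM(w_m-w_{m-1})^2}} \tag{2.3}$$

*is well defined and increases to a finite limit $w^\star$. If $\overline U(u_0,w^\star)\subset\mathscr D$, the scheme* (1.2) *converges to a solution $u$ of* (1.1), *and $\|u-u_m\|\le w^\star-w_m$.*

Condition (1.3d) is not displayed in [1], but it is what makes $w_1$ a bound for the first step. Since the sequence (2.3) is real and increasing, the hypotheses imply

$$K_0w^\star\le1,\qquad 1-K_0w_1\ge\sqrt{LM}\,w_1. \tag{2.4}$$

The scheme (1.2) is also a case of Josephy's method for generalized equations [6]. Kantorovich theorems for that method, such as that of Ferreira and Silva [5] (see also [3]), use the smoothness of $f$ and the regularity of the partial linearization at $u_0$. They do not use $K_0$. No criterion in $\eta,M,L_0,L$ alone can go beyond

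$$2(M+L_0)\eta\le1, \tag{2.5}$$

because otherwise the sum of $f(x)=-Mx^2/2$ and $g(x)=x-\eta-L_0x^2/2$ has no real zero. Later refinements for the ordinary Newton method are given in [2, 4]; we claim no improvement for that method.

Equation (1.2) may have several solutions. Put $\mathscr D_0=\mathscr D\cap\overline U(u_0,1/K_0)$. We call the scheme *well defined* if at every step exactly one of the solutions in $\mathscr D_0$ is nearest to $u_m$, and we take that solution as $u_{m+1}$. Our counterexamples do not depend on this rule.

A space has the *3.2 intersection property* (3.2.I.P.) if any three closed balls that meet in pairs have a common point. The real spaces $C(S)$, for $S$ compact, and $L^1$ have this property. In particular, so does $\mathbb R^n$ with the maximum norm or the sum norm; see [8, 9].

We shall use Kantorovich's majorant principle [7] in the following form.

**Lemma 2.1.** *Let $\omega\ge0$ be continuous and nondecreasing, let $\delta\ge0$, and suppose that $\psi(t)=\delta+\int_0^t\omega$ has a least nonnegative fixed point $h$. Let $T:\mathscr D\to\mathscr X$ be differentiable, with $\overline U(z,h)\subset\mathscr D$, $\|T(z)-z\|\le\delta$, and $\|T'(x)\|\le\omega(\|x-z\|)$ on this ball. Then $T$ has exactly one fixed point $\bar x$ in $\overline U(z,h)$, and*

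$$\|T^j(z)-z\|\le\psi^j(0),\qquad\|\bar x-T^j(z)\|\le h-\psi^j(0),\qquad j\ge0 .$$

*Proof.* If $\|x-z\|\le t$ and $\|x'-x\|\le t'-t$ with $t'\le h$, the mean value inequality gives $\|T(x')-T(x)\|\le\psi(t')-\psi(t)$. By induction, $\|T^{j+1}(z)-T^j(z)\|\le\psi^{j+1}(0)-\psi^j(0)$. Since $\psi^j(0)\uparrow h$, the iterates converge to a fixed point. The same induction gives $\|x-T^j(z)\|\le h-\psi^j(0)$ for every fixed point $x$ in the ball, which proves uniqueness. □

For $z\in\mathscr D$ define

$$P(x)=x-\Gamma F(x),\qquad R_z(x)=\Gamma\big[f(x)-f(z)-f'(z)(x-z)\big],$$

and put $T_z=P+R_z$ and $Q=T_{u_0}$. The solutions of (1.1) are the fixed points of $P$, and those of (1.2) are the fixed points of $T_{u_m}$. By (1.3),

$$\|P'(x)\|\le K_0\|x-u_0\|,\qquad\|Q'(x)\|\le L_0\|x-u_0\|, \tag{2.6a}$$
$$\|R_z(x)\|\le\tfrac M2\|x-z\|^2,\qquad\|R_z'(x)\|\le M\|x-z\|, \tag{2.6b}$$
$$\|P(x)-P(x')\|\le\tfrac{K_0}2\big(\|x-u_0\|+\|x'-u_0\|\big)\|x-x'\|. \tag{2.6c}$$

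The last estimate also holds for $Q$, with $L_0$ in place of $K_0$.

## 3. Semilocal convergence analysis of the generalized Newton scheme

Write $a=\tau(K_0)$ and $b=\tau(L_0)$. The number $\tau(k)$ is the least fixed point of $t\mapsto\eta+kt^2/2$, and $K_0a=1-\sigma$. In Lemmas 3.1–3.3 we assume (1.3) and

$$2\max\{K_0,L_0\}\eta\le1,\qquad\overline U(u_0,\max\{a,b\})\subset\mathscr D .$$

By Lemma 2.1, $P$ has a unique fixed point $u^\star$ in $\overline U(u_0,a)$, and $Q$ has a unique fixed point in $\overline U(u_0,b)$. Since $b\le2\eta\le1/K_0$, the latter is $u_1$.

The first two lemmas bound $\|u_1-u^\star\|$.

**Lemma 3.1.** *Let $a_0=b_0=c_0=0$ and*

$$a_{j+1}=\eta+\tfrac{K_0}2a_j^2,\qquad b_{j+1}=\eta+\tfrac{L_0}2b_j^2,\qquad c_{j+1}=\tfrac{K_0}2(a_j+b_j)c_j+\tfrac M2b_j^2 .$$

*Then*

$$\|u_1-u^\star\|\le d_B:=\inf_{j\ge1}\big\{c_j+(a-a_j)+(b-b_j)\big\}. \tag{3.1}$$

*Moreover $0<d_B\le a+b-2\eta$ and, if $2K_0\eta<1$,*

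$$d_B\le\frac{Mb^2}{2-K_0(a+b)}. \tag{3.2}$$

*Proof.* Let $x_j=P^j(u_0)$ and $x_j'=Q^j(u_0)$. By Lemma 2.1,

$$\|x_j-u_0\|\le a_j,\quad\|u^\star-x_j\|\le a-a_j,\quad\|x'_j-u_0\|\le b_j,\quad\|u_1-x'_j\|\le b-b_j .$$

Since $x_{j+1}-x_{j+1}'=P(x_j)-P(x_j')-R_{u_0}(x_j')$, induction and (2.6) give $\|x_j-x_j'\|\le c_j$. This proves (3.1).

The term with $j=1$ equals $a+b-2\eta>0$, and $c_j\ge M\eta^2/2$ for $j\ge2$. Finally, $c_{j+1}\le\frac{K_0}2(a+b)c_j+\frac M2b^2$, so every $c_j$ is at most the right side of (3.2). Let $j\to\infty$. □

When

$$|K_0-L_0|\le M\le K_0+L_0, \tag{3.3}$$

we define the nonnegative numbers

$$s=\frac{K_0+L_0-M}2,\qquad\beta=\frac{M+L_0-K_0}2,\qquad\gamma=\frac{M+K_0-L_0}2,\qquad y=\tau(s).$$

Thus $K_0=s+\gamma$, $L_0=s+\beta$ and $M=\beta+\gamma$.

**Lemma 3.2.** *If $\mathscr X$ has the 3.2.I.P. and* (3.3) *holds, then*

$$\|u_1-u^\star\|\le d_I:=a+b-2y. \tag{3.4}$$

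*Proof.* We construct a point that is almost fixed by both $P$ and $Q$. Let $y_0=0$ and $y_{j+1}=\eta+sy_j^2/2$, so that $y_j\uparrow y$. We claim that there are points $z_j$, with $z_0=u_0$, such that

$$\|z_{j+1}-z_j\|\le y_{j+1}-y_j,\quad\|z_{j+1}-P(z_j)\|\le\tfrac\gamma2y_j^2,\quad\|z_{j+1}-Q(z_j)\|\le\tfrac\beta2y_j^2. \tag{3.5}$$

Take $z_1=P(u_0)=Q(u_0)$. Suppose that $z_0,\dots,z_j$ have been found, where $j\ge1$. Then $\|z_i-u_0\|\le y_i$ for $i\le j$, and (2.6c) gives

$$\begin{aligned}\|P(z_j)-z_j\|&\le\|P(z_j)-P(z_{j-1})\|+\|P(z_{j-1})-z_j\|\\&\le\tfrac{K_0}2(y_j^2-y_{j-1}^2)+\tfrac\gamma2y_{j-1}^2=(y_{j+1}-y_j)+\tfrac\gamma2y_j^2 .\end{aligned}$$

In the same way, $\|Q(z_j)-z_j\|\le(y_{j+1}-y_j)+\frac\beta2y_j^2$. By (2.6b), $\|P(z_j)-Q(z_j)\|\le\frac\gamma2y_j^2+\frac\beta2y_j^2$. Hence the three balls described by (3.5) meet in pairs, and we take a common point as $z_{j+1}$.

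The sequence converges to a point $z$ with

$$\|z-u_0\|\le y,\qquad\|P(z)-z\|\le\tfrac\gamma2y^2,\qquad\|Q(z)-z\|\le\tfrac\beta2y^2 .$$

Apply Lemma 2.1 to $P$ at $z$, with $\omega(t)=K_0(y+t)$ and $\delta=\gamma y^2/2$. Then $\psi(t)=\eta+\frac{K_0}2(y+t)^2-y$, whose least nonnegative fixed point is $a-y$. So $P$ has a fixed point in $\overline U(z,a-y)\subset\overline U(u_0,a)$, and it must be $u^\star$. Likewise $\|u_1-z\|\le b-y$. This proves (3.4). □

Note that $d_I>0$, because $M>0$. The next lemma treats all later steps.

**Lemma 3.3.** *Let $\sigma>0$, $\rho=\sigma/\lambda$ and $\kappa=\sqrt{M/(M+K_0)}$. The function*

$$\phi(\varepsilon)=\frac{M\varepsilon^2}{\sigma-M\varepsilon+\sqrt{(\sigma-M\varepsilon)^2-M(M+K_0)\varepsilon^2}} \tag{3.6}$$

*is well defined and increasing on $[0,\rho]$. There it satisfies $\phi(\varepsilon)\le\kappa\varepsilon^2/\rho$ and $a+\phi(\varepsilon)<1/K_0$.*

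*If $z\in\mathscr D$, $\|z-u^\star\|\le\varepsilon\le\rho$ and $\overline U(u_0,a+\phi(\varepsilon))\subset\mathscr D$, then exactly one fixed point $z^+$ of $T_z$ in $\mathscr D_0$ is nearest to $z$, and $\|z^+-u^\star\|\le\phi(\varepsilon)$.*

*Proof.* For $\varepsilon\le\rho$ we have $\sigma-M\varepsilon\ge\sqrt{M(M+K_0)}\,\rho$. Hence the radicand is nonnegative and $\phi(\varepsilon)\le\kappa\varepsilon^2/\rho$. The denominator in (3.6) decreases, so $\phi$ increases. The number $h=\phi(\varepsilon)$ is the smaller root of

$$\sigma h-\tfrac{K_0}2h^2=\tfrac M2(\varepsilon+h)^2. \tag{3.7}$$

Therefore $h\le(\sigma-M\varepsilon)/(K_0+M)<\sigma/K_0=1/K_0-a$.

By (2.6), $\|T_z(u^\star)-u^\star\|\le M\varepsilon^2/2$ and

$$\|T_z'(x)\|\le K_0(a+t)+M(\varepsilon+t),\qquad t=\|x-u^\star\| .$$

The fixed point equation of the corresponding majorant is (3.7). By Lemma 2.1, $T_z$ has a unique fixed point $z^+$ in $\overline U(u^\star,h)\subset\mathscr D_0$. It satisfies $\|z^+-z\|\le\varepsilon+h$.

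Let $x\in\mathscr D_0$ be any fixed point of $T_z$ with $\|x-z\|\le\varepsilon+h$, and put $r=\|x-u_0\|$. By (2.6b) and (3.7), $\|R_z(x)\|\le\sigma h-K_0h^2/2$. From $x=P(x)+R_z(x)$ we obtain

$$r-\tfrac{K_0}2r^2\le\eta+\sigma h-\tfrac{K_0}2h^2=(a+h)-\tfrac{K_0}2(a+h)^2 .$$

The function $t-K_0t^2/2$ is strictly increasing on $[0,1/K_0]$, so $r\le a+h$. Now (2.6c) gives

$$\big(\sigma-\tfrac{K_0}2h\big)\|x-u^\star\|\le\|R_z(x)\|\le\big(\sigma-\tfrac{K_0}2h\big)h .$$

Thus $\|x-u^\star\|\le h$, and $x=z^+$. □

We can now state the main convergence result.

**Theorem 3.1.** *Suppose that* (1.3) *holds and that $2\max\{K_0,L_0\}\eta\le1$. Let $d=d_B$. If $\mathscr X$ has the 3.2.I.P. and* (3.3) *holds, one may instead let $d=d_I$. Suppose that*

$$\big(M+\sqrt{M^2+MK_0}\big)\,d\le\sqrt{1-2K_0\eta}. \tag{3.8}$$

*Put $\varepsilon_1=d$, $\varepsilon_{m+1}=\phi(\varepsilon_m)$ and $r=\max\{b,a+\varepsilon_2\}$, so that $r\le1/K_0$. If $\overline U(u_0,r)\subset\mathscr D$, then the scheme* (1.2) *is well defined, remains in $\overline U(u_0,r)$, and converges to a solution $u^\star\in\overline U(u_0,a)$ of* (1.1). *For all $m\ge1$,*

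$$\|u_m-u^\star\|\le\varepsilon_m\le\Big(\frac{\kappa\lambda d}\sigma\Big)^{2^{m-1}-1}d, \tag{3.9a}$$
$$\|u_{m+1}-u^\star\|\le\frac{\kappa\lambda}\sigma\|u_m-u^\star\|^2, \tag{3.9b}$$

*where $\kappa\lambda d/\sigma\le\kappa<1$. The solution is unique in $\mathscr D\cap U(u_0,2/K_0-a)$.*

*Proof.* Since $d>0$, condition (3.8) gives $\sigma>0$ and $d\le\rho$. By Lemma 3.1 or 3.2, $\|u_1-u^\star\|\le\varepsilon_1$. By Lemma 3.3, $\varepsilon_{m+1}\le\kappa\varepsilon_m^2/\rho\le\kappa\varepsilon_m$, so that lemma applies at every step. This gives the existence of the iterates, their location, and (3.9a). Taking $\varepsilon=\|u_m-u^\star\|$ in the lemma gives (3.9b).

If $x\in\mathscr D$ is a solution different from $u^\star$, then (2.6c) gives $K_0(\|x-u_0\|+a)\ge2$. This proves uniqueness. □

**Remark 3.1.** If $L\ge K_0+M$, the hypotheses of Theorem 2.1 imply (1.4) with $d=d_B$. Indeed, put $c=1-K_0b$. By (2.4), $c\ge\sqrt{M(K_0+M)}\,b$. Since $\eta=b-L_0b^2/2$ and $K_0-L_0\le M$,

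$$1-2K_0\eta=c^2-K_0(K_0-L_0)b^2\ge M^2b^2>0 .$$

Hence $\sigma\ge Mb$ and $c+\sigma\ge\lambda b$. By (3.2), $\lambda d_B\le\lambda Mb^2/(c+\sigma)\le Mb\le\sigma$.

For small $L$, or for $K_0$ close to $M+L_0$, a step-by-step majorant can do better than (3.8). The following refinement of the argument behind Theorem 2.1 is meant for these cases. If no constant $L$ is known, the first entry of the minimum in (3.10) is omitted.

**Theorem 3.2.** *Let* (1.3) *hold with $2L_0\eta\le1$, and let $L$ be as in* (2.1). *Put $t_0=0$, $t_1=b$ and $t_{m+1}=t_m+h$, where $h$ is the least nonnegative solution of*

$$h=\tfrac M2(t_m-t_{m-1})^2+\int_0^h\min\{K_0t_m+Lt,\ (M+L_0)t_m+L_0t\}\,dt. \tag{3.10}$$

*Suppose that this sequence exists and has a limit $t^\star\le1/K_0$. If $\overline U(u_0,t^\star)\subset\mathscr D$, then* (1.2) *is well defined and converges to a solution $u$, with $\|u-u_m\|\le t^\star-t_m$.*

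*The assumption on $\{t_m\}$ holds in each of the following cases:*

*(i) the hypotheses of Theorem 2.1 hold, and then $t_{m+1}-t_m\le w_{m+1}-w_m$;*

*(ii) $K_0\le M+L_0$ and* (2.5) *holds, and then $t^\star\le\tau(M+L_0)$.*

*Proof.* We have $\|u_1-u_0\|\le t_1$. Suppose that $\|u_i-u_{i-1}\|\le t_i-t_{i-1}$ for $1\le i\le m$. Then

$$\|T_{u_m}(u_m)-u_m\|=\|\Gamma F(u_m)\|=\|R_{u_{m-1}}(u_m)\|\le\tfrac M2(t_m-t_{m-1})^2 .$$

Also

$$T_{u_m}'(x)=P'(u_m)-\Gamma(g'(x)-g'(u_m))=Q'(x)-\Gamma(f'(u_m)-f'(u_0)),$$

so $\|T'_{u_m}(x)\|$ is at most the integrand in (3.10) at $t=\|x-u_m\|$. Lemma 2.1 gives a unique solution of (1.2) in $\overline U(u_m,t_{m+1}-t_m)\subset\mathscr D_0$. Thus $\{u_m\}$ is well defined and majorized by $\{t_m\}$, and $F(u_m)\to0$.

Now let $\{v_m\}$ be nondecreasing, with $v_0=0$ and $v_1=b$. Suppose that its increments satisfy (3.10), with $v_m,v_{m-1}$ in place of $t_m,t_{m-1}$ and with one fixed entry in place of the minimum. Induction and the intermediate value theorem show that $t_{m+1}$ exists and that $t_{m+1}-t_m\le v_{m+1}-v_m$.

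In case (i), take $v_m=w_m$ and the first entry. In case (ii), let $\varphi(t)=\eta-t+(M+L_0)t^2/2$, so that $\varphi(v_1)=Mv_1^2/2$. Choose $v_{m+1}\in[v_m,\tau(M+L_0)]$ with $\varphi(v_{m+1})=\frac M2(v_{m+1}-v_m)^2$. Expanding $\varphi$ at $v_m$ gives (3.10) with the second entry. Finally, $\tau(M+L_0)\le2\eta\le1/K_0$. □

## 4. Necessity of the convergence condition

In Lemmas 4.1 and 4.2 we assume that $|K_0-L_0|<M\le K_0+L_0$, so that $\beta,\gamma>0$, and that $2\max\{K_0,L_0\}\eta<1$. Define

$$\bar q=b-y,\qquad\bar p=\frac{1-K_0y-M\bar q}{K_0+M},\qquad\mu=\frac{\bar p}y,\qquad\nu=\frac{\bar q}y. \tag{4.1}$$

Since $\eta\le y<b<2\eta$, we have $0<\nu<1$. Subtracting the equations for $b$ and $y$ gives

$$\bar q=\tfrac\beta2y^2+L_0\big(y\bar q+\tfrac12\bar q^{\,2}\big). \tag{4.2}$$

Let $\ell^1_3$ denote $\mathbb R^3$ with the sum norm.

**Lemma 4.1.** *Suppose that*

$$0<\mu<1,\qquad\gamma\mu<\beta,\qquad\beta\nu<\gamma, \tag{4.3}$$
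$$(K_0+M)\mu^2<\gamma+M\nu^2. \tag{4.4}$$

*Then there are $f,g:\ell^1_3\to\ell^1_3$ satisfying* (1.3), *and* (2.1) *with $L=K_0+M$, such that* (1.2) *has exactly one solution for $m=0$ and no solution for $m=1$.*

*Proof. Step 1: construction.* Write $x=\xi\mathbf e_0+p\mathbf e_1+q\mathbf e_2$ and $t_+=\max\{t,0\}$. For $c,\alpha>0$ put

$$\chi_c(t)=\tfrac12t^2-\tfrac12(t-c)_+^2,$$
$$I_\alpha(\xi,t)=\tfrac12\big(t+\alpha(\xi-y)\big)_+^2-\tfrac{\alpha^2}4(\xi-y)_+^2,\qquad J_\alpha(\xi,t)=I_\alpha(\xi,t)-\tfrac12(t-\alpha y)_+^2 .$$

Define the $C^1$, piecewise quadratic maps

$$\begin{aligned}B(x)={}&\chi_y(\xi)(s\mathbf e_0+\beta\mathbf e_2)+L_0\big[\xi q+\chi_{\bar q}(q)\big]\mathbf e_2\\&+\big[(s-\beta)\xi p+L_0\chi_{\bar p}(p)+2\gamma J_\mu(\xi,p)-\beta pq+\tfrac\beta2(q-\bar q)_+^2\big]\mathbf e_1,\\[1ex]
C(x)={}&\chi_y(\xi)(s\mathbf e_0+\gamma\mathbf e_1)+\big[(s-\gamma)\xi q+s\chi_{\bar q}(q)\big]\mathbf e_2+\beta J_\nu(\xi,q)(\mathbf e_2-\mathbf e_1)\\&+\big[K_0\xi p+s\chi_{\bar p}(p)+\tfrac\gamma2(p^2-q^2)-\gamma(p-\bar p)_+^2+\gamma pq\big]\mathbf e_1 .\end{aligned}$$

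Their difference $A=C-B$ is

$$\begin{aligned}A(x)={}&\chi_y(\xi)(\gamma\mathbf e_1-\beta\mathbf e_2)-\big[M\xi q+\tfrac\beta2q^2\big]\mathbf e_2+\beta I_\nu(\xi,q)(\mathbf e_2-\mathbf e_1)\\&+\big[M\xi p+Mpq+\tfrac\gamma2(p^2-q^2)-\beta\chi_{\bar p}(p)-2\gamma I_\mu(\xi,p)\big]\mathbf e_1 .\end{aligned}$$

Set $u_0=0$, $f=-A$ and $g(x)=x-\eta\mathbf e_0-B(x)$. Then $F(x)=x-\eta\mathbf e_0-C(x)$, and $A$, $B$, $C$ vanish at $0$.

*Step 2: the center-Lipschitz conditions.* We have $\chi_c'(t)=\min\{t,c\}$, so $|\chi_c'(t)|+(t-c)_+=|t|$. Since $t\mapsto t_+$ is nondecreasing and 1-Lipschitz,

$$\partial_tJ_\alpha=\vartheta\alpha\xi,\qquad\partial_\xi J_\alpha=\vartheta\alpha t+\tfrac{\alpha^2}2(\xi-y)_+ .$$

Here $\vartheta$ denotes a number in $[0,1]$ which may change from one occurrence to the next. Put

$$k_\vartheta=s-\beta+2\gamma\mu\vartheta,\qquad\mathbf v_\vartheta=(s-\gamma)\mathbf e_2+\beta\nu\vartheta(\mathbf e_2-\mathbf e_1).$$

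By (4.3), $|k_\vartheta|\le L_0$, $\|\mathbf v_\vartheta\|\le K_0$, $\gamma\mu^2\le L_0$ and $\beta\nu^2\le K_0$. The partial derivatives are

$$\begin{aligned}
B_\xi&=\chi_y'(\xi)(s\mathbf e_0+\beta\mathbf e_2)+\gamma\mu^2(\xi-y)_+\mathbf e_1+k_\vartheta p\,\mathbf e_1+L_0q\,\mathbf e_2,\\
B_p&=\big[k_\vartheta\xi+L_0\chi_{\bar p}'(p)-\beta q\big]\mathbf e_1,\\
B_q&=L_0\xi\,\mathbf e_2-\beta p\,\mathbf e_1+L_0\chi_{\bar q}'(q)\mathbf e_2+\beta(q-\bar q)_+\mathbf e_1,\\
C_\xi&=\chi_y'(\xi)(s\mathbf e_0+\gamma\mathbf e_1)+\tfrac12\beta\nu^2(\xi-y)_+(\mathbf e_2-\mathbf e_1)+K_0p\,\mathbf e_1+q\,\mathbf v_\vartheta,\\
C_p&=\big[K_0\xi+s\chi_{\bar p}'(p)+\gamma\big(p-2(p-\bar p)_+\big)+\gamma q\big]\mathbf e_1,\\
C_q&=\xi\,\mathbf v_\vartheta+\gamma(p-q)\mathbf e_1+s\chi_{\bar q}'(q)\mathbf e_2 .
\end{aligned}$$

The first three have norm at most $L_0\|x\|$, and the last three have norm at most $K_0\|x\|$. The norm of a linear map on $\ell^1_3$ is the largest norm of its columns. Hence $F'(0)$ is the identity, and (1.3a), (1.3b) and (1.3d) hold.

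*Step 3: the Lipschitz conditions.* The maps $A'$ and $B'$ are continuous and piecewise affine. The norm of a bilinear map on $\ell^1_3$ is its largest norm on pairs of basis vectors. It therefore suffices to bound the second partial derivatives on each piece.

Let $i$, $j$, $l$ be the indicator functions of the sets $\{p+\mu(\xi-y)>0\}$, $\{q+\nu(\xi-y)>0\}$ and $\{p<\bar p\}$. Then

$$A_{pp}=(\gamma-\beta l-2\gamma i)\mathbf e_1,\qquad A_{pq}=M\mathbf e_1,\qquad A_{qq}=-(\gamma+\beta j)\mathbf e_1-\beta(1-j)\mathbf e_2,$$
$$A_{\xi p}=(M-2\gamma\mu i)\mathbf e_1,\qquad A_{\xi q}=-\beta\nu j\,\mathbf e_1-(M-\beta\nu j)\mathbf e_2,$$
$$A_{\xi\xi}=\begin{cases}\gamma(1-2\mu^2i)\mathbf e_1-\beta\big[\nu^2j\,\mathbf e_1+(1-\nu^2j)\mathbf e_2\big],&\xi<y,\\ \gamma\mu^2(1-2i)\mathbf e_1+\tfrac12\beta\nu^2(1-2j)(\mathbf e_1-\mathbf e_2),&\xi>y.\end{cases}$$

Each has norm at most $\beta+\gamma=M$, which proves (1.3c).

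The second partial derivatives of $B-2\gamma J_\mu(\xi,p)\mathbf e_1$ have norm at most $L_0$, and those of $J_\mu$ have modulus at most $1$. So (2.1) holds with $L=L_0+2\gamma=K_0+M$.

*Step 4: the first iterate.* We solve $x=\eta\mathbf e_0+B(x)$ one component at a time. A scalar fixed point equation has at most one solution if its right side has derivative less than $1$ everywhere.

The $\mathbf e_0$-component is $\xi=\eta+s\chi_y(\xi)$. The derivative is at most $sy\le L_0b<1$, so $\xi=y$.

The $\mathbf e_2$-component is $q=\frac\beta2y^2+L_0(yq+\chi_{\bar q}(q))$. The derivative is at most $L_0b<1$, so $q=\bar q$ by (4.2).

The $\mathbf e_1$-component is $p=H(p)-\beta\bar qp$, where

$$H(p)=(s-\beta)yp+L_0\chi_{\bar p}(p)+2\gamma\chi_{\bar p}(p_+).$$

The function $H$ is convex, $H(0)=0$, and by (4.1)

$$H'(p)\le H'(\bar p)=(K_0-M)y+(K_0+M)\bar p=1-Mb. \tag{4.5}$$

So $p=0$, and the only solution is $u_1=y\mathbf e_0+\bar q\mathbf e_2$.

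*Step 5: the second iterate.* The equation is

$$x=\eta\mathbf e_0+B(x)+A(u_1)+A'(u_1)(x-u_1).$$

Since $A$ has no $\mathbf e_0$-component, again $\xi=y$. For $\xi=y$, $0\le p\le\bar p$ and $q\ge0$,

$$A(x)=\big[\tfrac\gamma2y^2+Myp-\tfrac M2(p-q)^2\big]\mathbf e_1-\big[\tfrac\beta2y^2+Myq\big]\mathbf e_2 .$$

As $A$ is $C^1$, this formula determines $A$, $A_p$ and $A_q$ at $u_1$.

The $\mathbf e_2$-component of the equation becomes $q=(L_0-M)yq+L_0\chi_{\bar q}(q)$, whose only solution is $q=0$. The $\mathbf e_1$-component then becomes

$$H(p)-(1-Mb)p+\tfrac\gamma2y^2+\tfrac M2\bar q^{\,2}=0 .$$

The left side is convex, and by (4.5) it attains its minimum at $\bar p$. Its second derivative on $(0,\bar p)$ is $K_0+M$. The minimum is therefore

$$\tfrac12y^2\big(\gamma+M\nu^2-(K_0+M)\mu^2\big),$$

which is positive by (4.4). So there is no solution. This completes the proof of Lemma 4.1. □

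We next show that (4.3) holds on the boundary of the criterion, under either of the conditions

$$5|K_0-L_0|\le M, \tag{4.6a}$$
$$\beta^3\le\gamma^2L_0\quad\text{and}\quad\gamma^2(\gamma L_0+\beta M)\le\beta^2L_0(K_0+M). \tag{4.6b}$$

**Lemma 4.2.** *The following identity holds:*

$$y^2\big(\gamma+M\nu^2-(K_0+M)\mu^2\big)=Md_I^2-\frac{(\sigma-Md_I)^2}{K_0+M}. \tag{4.7}$$

*If $\lambda d_I=\sigma$, and* (4.6a) *or* (4.6b) *holds, then* (4.3) *holds.*

*Proof.* Let $\Phi(p)=\eta-(y+p)+\frac{K_0}2(y+p)^2+\frac M2(p+\bar q)^2$. With $p=a-y+t$, we have

$$\begin{aligned}\Phi(p)&=\tfrac12(\gamma y^2+M\bar q^{\,2})-(K_0+M)\bar p\,p+\tfrac{K_0+M}2p^2\\&=\tfrac M2d_I^2-(\sigma-Md_I)t+\tfrac{K_0+M}2t^2 .\end{aligned}$$

Comparing the minimum values gives (4.7). Comparing the minimum points gives $\bar p=a-y+(\sigma-Md_I)/(K_0+M)$.

Let $\lambda d_I=\sigma$. Then $\sigma-Md_I=\sqrt{M(K_0+M)}\,d_I$, so $\mu>0$ and

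$$(K_0+M)\mu^2=\gamma+M\nu^2. \tag{4.8}$$

Since $\gamma\le K_0$ and $\nu<1$, it follows that $\mu<1$. Next, $\bar q$ is the smaller of the two distinct roots of (4.2), whose product is $\beta y^2/L_0$. Hence

$$L_0\nu^2<\beta. \tag{4.9}$$

Under (4.6b), the inequalities $\beta\nu<\gamma$ and $\gamma\mu<\beta$ follow from (4.8) and (4.9) by comparing squares.

Assume (4.6a), and put $\theta=\beta/M\in[\frac25,\frac35]$. By (4.2) and (4.9), $(1-L_0y)\bar q<\beta y^2$. By (4.1), this reads

$$\nu\big(\gamma-\beta+M\nu+(K_0+M)\mu\big)<\beta .$$

From (4.8) and the Cauchy–Schwarz inequality,

$$(K_0+M)\mu\ge\sqrt{(\gamma+M)(\gamma+M\nu^2)}\ge\gamma+M\nu .$$

Therefore

$$\nu(2-3\theta+2\nu)<\theta, \tag{4.10}$$

and the left side increases with $\nu\ge0$.

If $\frac12\le\theta\le\frac35$, then (4.10) forces $\nu<\frac12$, so $\beta\nu<\gamma$. Also $\gamma\mu<\gamma\le\beta$.

If $\frac25\le\theta\le\frac12$, then $\beta\nu<\beta\le\gamma$, and (4.10) forces $\nu<\frac45\theta$. By (4.8) and $K_0\ge\gamma$,

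$$\Big(\frac{\gamma\mu}\beta\Big)^2<\frac{(1-\theta)^2}{2-\theta}\Big(\frac{1-\theta}{\theta^2}+\frac{16}{25}\Big)\le\frac9{40}\Big(\frac{15}4+\frac{16}{25}\Big)<1 .$$

This completes the proof of Lemma 4.2. □

**Theorem 4.1.** *Let $|K_0-L_0|<M\le K_0+L_0$, and suppose that* (4.6a) *or* (4.6b) *holds. For $\eta>0$, the following are equivalent.*

*(i) $2\max\{K_0,L_0\}\eta\le1$, and*

$$\big(M+\sqrt{M^2+MK_0}\big)\Big[\tau(K_0)+\tau(L_0)-2\tau\Big(\frac{K_0+L_0-M}2\Big)\Big]\le\sqrt{1-2K_0\eta}.$$

*(ii) For every $\mathscr X$ with the 3.2.I.P., and every splitting satisfying* (1.3) *with $\overline U(u_0,1/K_0)\subset\mathscr D$, the scheme* (1.2) *is well defined and converges to a solution of* (1.1).

*If (i) fails, there is a splitting on the whole of $\mathbb R$ or $\ell^1_3$ which satisfies* (1.3), *and* (2.1) *with $L=K_0+M$, and for which no choice of solutions in* (1.2) *produces $u_2$.*

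*If in addition $M=K_0+L_0$, the equivalence also holds with $\mathscr X$ in (ii) ranging over all Banach spaces.*

*Proof.* Theorem 3.1 shows that (i) implies (ii). If $M=K_0+L_0$, then $d_I=a+b-2\eta\ge d_B$, so the implication holds in every Banach space. It remains to give the counterexamples.

The binomial series gives $\tau(k)=\sum_{n\ge0}\alpha_nk^n\eta^{n+1}$ with $\alpha_n>0$. Hence

$$d_I=\sum_{n\ge1}\alpha_n(K_0^n+L_0^n-2s^n)\eta^{n+1}$$

is continuous and increasing in $\eta$, and tends to $0$ with $\eta$. Since $\sigma$ is strictly decreasing, (i) holds exactly on an interval $(0,\eta^\star]$. Since $d_I>0$, we have $2K_0\eta^\star<1$. A splitting that satisfies (1.3a) for one $\eta$ also satisfies it for every larger one. It is therefore enough to treat $\eta>\eta^\star$ arbitrarily close to $\eta^\star$.

If $2L_0\eta^\star=1$, take $\mathscr X=\mathbb R$, $u_0=0$ and

$$f(x)=\tfrac12(L_0-K_0)x^2,\qquad g(x)=x-\eta-\tfrac12L_0x^2. \tag{4.11}$$

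The required conditions hold. The first subproblem is $g(x)=0$, which has no real solution.

If $2L_0\eta^\star<1$, then $\lambda d_I=\sigma$ at $\eta^\star$. By Lemma 4.2 and continuity, for $\eta$ slightly larger we have (4.3) and

$$0<\sigma-Md_I<\sqrt{M(K_0+M)}\,d_I .$$

Now (4.7) gives (4.4), and Lemma 4.1 applies. □

For given $K_0,L_0,M$, let $\eta_{\rm all}$ be the supremum of the $\eta$ for which statement (ii) holds with $\mathscr X$ ranging over all Banach spaces.

**Corollary 4.1.** *(a) If $K_0<L_0\le K_0+M$ and $M\lambda\le(L_0-K_0)\big(L_0+\sqrt{L_0(L_0-K_0)}\big)$, then $\eta_{\rm all}=1/(2L_0)$.*

*(b) If $K_0=L_0$ and $M=2K_0$, then $K_0\eta_{\rm all}=t-t^2/2=0.3045\ldots$, where $t=2/\big(1+\sqrt{9+4\sqrt6}\big)$.*

*(c) If $K_0=L_0$ and $M/K_0\to0$, then*

$$(2+o(1))\Big(\frac M{K_0}\Big)^2\le1-2K_0\eta_{\rm all}\le\Big(\frac83+o(1)\Big)\Big(\frac M{K_0}\Big)^2 .$$

*Proof.* (a) For $\eta=1/(2L_0)$ we have $b=1/L_0$ and $\sigma^2=1-K_0/L_0$. Then (3.2) gives $d_B\le M/(L_0^2\sigma(1+\sigma))$, and the assumed inequality yields (3.8). Larger values of $\eta$ are excluded by (4.11).

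For (b) and (c), rescale the norm so that $K_0=L_0=1$.

(b) Here $d_I=2(a-\eta)=a^2$, and the criterion of Theorem 4.1 reads $(2+\sqrt6)a^2\le1-a$. This means $a\le t$, and $\eta=a-a^2/2$.

(c) By Theorem 4.1, $\eta_{\rm all}\le\eta^\star$. At $\eta=\eta^\star$ we have $\sigma=\lambda d_I$ and

$$d_I=\frac{4\eta(\sigma'-\sigma)}{(1+\sigma)(1+\sigma')}\le\sqrt{2M},\qquad\sigma'=\sqrt{\sigma^2+M\eta}.$$

Since $\lambda\sim\sqrt M$, it follows that $\sigma=O(M)$. Hence $d_I\sim\sqrt{2M}$ and $\sigma^2\sim2M^2$. This proves the left inequality.

For the right one, note that $a_j=b_j$ and $a-a_{j+1}=\frac12(a+a_j)(a-a_j)$. By induction, $c_j$ and $a-a_j$ are nondecreasing in $\eta$. So it suffices to bound $d_B$ at $\eta=\frac12$. There $\delta_j=1-a_j$ satisfies $\delta_{j+1}=\delta_j(1-\delta_j/2)$. We have $c_j\le M/(3\delta_j)$ by induction, because

$$c_{j+1}\le(1-\delta_j)\frac M{3\delta_j}+\frac M2=\frac M{3\delta_j}+\frac M6\le\frac M{3\delta_{j+1}} .$$

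Since $\delta_j\to0$ and $\delta_{j+1}/\delta_j\to1$, we can choose $j$ with $\delta_j\sim\sqrt{M/6}$. Then

$$d_B\le\frac M{3\delta_j}+2\delta_j\sim\sqrt{8M/3}.$$

Thus (3.8) holds as soon as $\sigma^2\ge(\frac83+o(1))M^2$. □

**Remark 4.1.** Condition (1.3d) always holds with $L_0=K_0+M$, and this value satisfies the hypothesis of (a). So, when $\overline U(u_0,1/K_0)\subset\mathscr D$, the condition $2(K_0+M)\eta\le1$ gives quadratic convergence under (1.3a)–(1.3c) alone. In the setting of (c), inequality (2.4) shows that Theorem 2.1 requires $1-2K_0\eta\ge(1+o(1))M/K_0$, even if $L=L_0$. By (c), the true gap is of order $(M/K_0)^2$.

**Remark 4.2.** We do not determine the exact threshold for all $(K_0,L_0,M)$. We also leave open whether the criterion with $d_I$ is sufficient in every Banach space when $M<K_0+L_0$.

**Example 4.1.** Consider the example of [1] with a variable constant term:

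$$\mathscr D=(-1,1),\qquad u_0=0,\qquad f(x)=x^4,\qquad g(x)=8x^4+10x-10\eta .$$

The constants are $K_0=3.6$, $L_0=3.2$, $M=1.2$ and $L=9.6$. Hence $\lambda=3.6$, $s=2.8$, $\beta=0.4$ and $\gamma=0.8$, and (4.6b) holds. Direct evaluation gives:

- for $\eta=0.131$, using $j=5$ in (3.1), $\lambda d_B<0.222<0.238<\sigma$;
- for $\eta=0.132$, $\lambda d_I<0.202<0.222<\sigma$;
- for $\eta=0.133$, $\lambda d_I>0.212>0.206>\sigma$.

For these constants the results compare as follows.

| Result | Range of $\eta$ |
|---|---|
| Theorem 2.1, by (2.2) | requires $\eta<0.0981$ |
| Any criterion in $\eta,M,L_0,L$ alone, by (2.5) | requires $\eta<0.1137$ |
| Theorem 3.1, every Banach space | applies for $\eta\le0.131$ |
| Theorem 3.1, spaces with the 3.2.I.P. | applies for $\eta\le0.132$ |
| Theorem 4.1 | for $\eta\ge0.133$, some splitting with these constants has no second iterate |

Thus, for these constants, the criterion valid in every Banach space is within two percent of the best possible one.
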